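# Certifying Interventional Agreement Under Latent Confounding and Partial Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal model makes predictions for exponentially many interventions, and an auditor can test only a few. We ask how many runs certify all of them when every run uses a fresh unit, latent variables confound the system, and only some variables are measured. Our models are acyclic, and each of their $n$ non-latent variables takes $s$ values and can be clamped or softly perturbed.

One graph parameter governs the answer. Delete the edges leaving measured variables, make the edges leaving latent variables two-way, and call the strongly connected components *knots*. The *width* $w$ is the largest number of non-latent variables that lie in one knot or are its parents. We prove that $s^{O(w)}n^3\log(2n)/\varepsilon^2$ runs certify every intervention to total variation $\varepsilon$, if an experiment may react to earlier measurements in the same run. No reaction is needed when only the final output is measured. Conversely, $\Omega(2^w/\varepsilon^2)$ runs are necessary on *every* graph whose vertices are all ancestors of measured ones, once $s$ exceeds a threshold set by the out-degree.

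Under these conditions, with bounded out-degree and fixed $s$, polynomial certification is possible exactly when $w=O(\log n)$. One confounder can raise the cost from polynomial to exponential, and one extra measurement can undo this. The bounds count runs, and do not limit computation or intervention size.

## 1 Introduction

A causal model is useful because it predicts the effects of actions nobody has tried. This also makes it hard to check. The number of joint interventions is exponential in the number of variables, and most experiments reveal little of the system. A biologist may perturb many genes and record one phenotype. An auditor may patch many units of a network and record its output.

Khanzadeh et al. (2026) formalize such checks as *certification*. Their Interventional Separation Selection (ISS) eliminates candidates until the survivors agree on all admissible interventions within a cost bound. The certificate concerns one exogenous context, which can be replayed at will. It requires the truth to be a candidate, and its worst-case cost bound is exponential. The authors leave latent confounding to a probabilistic extension.

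Such an extension faces a new obstacle. In a fixed context a confounder is a constant. When each run draws a new unit, the confounder is redrawn too, and clamping a variable can destroy the correlation that the experiment was meant to detect. If everything non-latent is measured, the difficulty is confined to confounded components, or c-components (Acharya et al., 2018). We show that this fails under partial measurement, which raises the question:

> *For which causal graphs, and which sets of measured variables, can polynomially many runs certify every intervention?*

We answer it with a criterion on the graph. The objects that replace c-components are *knots*, the strongly connected components formed by confounding together with unmeasured causal edges.

**Contributions.** All results concern acyclic models over finite alphabets, with a known time order, in which every non-latent variable can be manipulated. The upper bounds allow experiments to react to earlier measurements.

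- **A characterization.** Certification takes $s^{O(w)}\,\mathrm{poly}(n,1/\varepsilon)$ runs. With hard and soft interventions it needs $\Omega(2^w/\varepsilon^2)$ runs on every graph that meets the ancestry and alphabet conditions of Assumption 1 (Theorem 1).
- **A certificate that does not trust the candidate.** For any candidate, however wrong its graph, $(ns)^{O(w)}$ tests bound its error on all interventions against every true system of width at most $w$ (Theorem 2). When the true graph is unknown, a factor $n^{\Omega(w)}$ is unavoidable for fixed $w\ge3$ (Proposition 2).
- **A population version of ISS.** Reweighting causal perspectives learns and certifies all interventional distributions of the measured variables in $s^{O(w)}\,\mathrm{poly}(n,1/\varepsilon)$ runs on a known graph (Theorem 3).
- **The need to react.** On some graphs of width at most $7$, experiments fixed before the start of each run need $2^{\Omega(\sqrt n)}$ runs (Proposition 3).

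## 2 Related Work

**Testing and learning causal models.** Acharya et al. (2018) test and learn causal Bayesian networks with bounded in-degree and bounded c-components when all non-latent variables are measured. Their tester uses $O(\log n)$ interventions with $\tilde O(n/\varepsilon^2)$ samples each, which is better than our bound in that special case. Their lower bound holds on a graph constructed for the purpose. We allow any measured set, and our lower bound holds graph by graph. Bhattacharyya et al. (2020) learn identifiable atomic interventions from observations. Lee and Bareinboim (2020) study identification from partially observed experiments, without sample bounds.

**Value injection.** Angluin et al. (2006, 2008) learn deterministic circuits by clamping wires and reading one output. The idea of comparing a free wire with its clamped versions, which our tests extend, is theirs. Angluin et al. (2009) allow independent gate noise and learn Boolean circuits of constant fan-in and logarithmic depth in polynomial time. They also show that their test paths fail over larger alphabets. Their setting is our case of no latent variables and one measured output. There our sample bounds hold at every depth and alphabet size, but we do not bound running time. We know of no earlier characterization that covers confounding together with unmeasured manipulable variables.

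**Graphical decompositions.** Proposition 1(c) is the factorization of Tian and Pearl (2002), with factors grouped by knot. When only an output is measured, knots merge c-components along the mixed directed cycles that Kang and Tian (2005) use to study Markov properties. The quotient is then a cluster DAG (Anand et al., 2023) with no confounding between clusters. What is new is the dependence on the measured set and the connection to sample complexity.

**Techniques.** The upper bounds use barycentric spanners (Awerbuch and Kleinberg, 2008) and a telescoping sum like that of Kakade and Langford (2002). We pass from certificates to learning in the manner of Hegedüs (1995), with the multiplicative update of Hardt and Rothblum (2010). The main lower bound is a combination lock, as in partially observed reinforcement learning (Krishnamurthy et al., 2016), protected by the shared keys of Chaum's (1988) dining cryptographers. Proposition 3 uses a counting argument on pyramid graphs in the style of Cook (1974).

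## 3 Knots and the Cost of Certification

**Models.** Let $G$ be a directed acyclic graph on $[n]\sqcup L$. The vertices in $[n]$ are *manipulable* and take values in an alphabet $\Sigma$ of size $s\ge2$. The vertices in $L$ are *latent*. They have arbitrary finite domains, may have parents, and can be neither set nor seen. A nonempty set $T\subseteq[n]$ is *measured*. The numbering is a known time order, respected by every model we consider: a directed path from $i\in[n]$ to another vertex $j\in[n]$ implies $i<j$.

A model $M$ on $G$ gives each vertex $v$ an independent exogenous variable $U_v$ with finite domain, and an equation

$$X_v=f_v(X_{\mathrm{Pa}(v)},U_v)\quad(v\in L),\qquad X_j=f_j(X_{\mathrm{Pa}(j)},m_j,U_j)\quad(j\in[n]).$$

Here $m_j\in\{0,1\}$ is a *mode*. Mode $0$ is the natural mechanism. Mode $1$ is a soft intervention, such as a drug, whose effect is part of the model. A value $u$ of all exogenous variables is a *context*.

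**Interventions and experiments.** Each manipulable variable has $s+2$ *options*: one of the two modes, or a clamp to a value in $\Sigma$. An *intervention* $I$ chooses an option for each $j\in[n]$. It is *hard* if it never chooses mode $1$. Write $M_I(x)$ for the law of $X=(X_1,\dots,X_n)$ under $I$, and $M_I^T$ for its marginal on $T$.

An *experiment* $\pi$ chooses the option of each $j$ as a function of the earlier measurements $X_{T\cap[j-1]}$, as in a dynamic treatment regime (Robins, 1986). It is *static* if these functions are constant. When $T=\{n\}$, every experiment is static.

Let $\pi(x)$ be the intervention that $\pi$ chooses along $x$. It depends only on $x_T$. By induction on time, in any context $\pi$ produces $x$ if and only if $\pi(x)$ does. Hence

$$M_\pi(x)=M_{\pi(x)}(x).\tag{1}$$

A *run* performs an experiment in a fresh independent context and reveals $X_T$. A *query* $q=(\pi,E)$ is an experiment with an event $E\subseteq\Sigma^T$. Its answer is $A_M(q):=M^T_\pi(E)$.

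**Definition 1 (Certification and learning).** Let
$$d(M,H):=\max_I\ \mathrm{TV}(M_I^T,H_I^T).$$
An *$\varepsilon$-certifier* for a candidate $H$ makes adaptively chosen runs on an unknown model $M$ on $G$. With probability at least $2/3$, it accepts if $d(M,H)=0$ and rejects if $d(M,H)>\varepsilon$. Let $N(G,T,s,\varepsilon)$ be the least number of runs that suffices for every $H$ on $G$. An *$\varepsilon$-learner* returns, with probability at least $2/3$, a model $\hat H$ on any graph with $d(M,\hat H)\le\varepsilon$.

**Definition 2 (Knots and width).** The digraph $D(G,T)$ has the vertices of $G$. For each edge $u\to v$ of $G$ it contains

- the arc $u\to v$, if $u\notin T$;
- the arc $v\to u$, if $u\in L$.

A *knot* is a strongly connected component of $D(G,T)$. For a knot $C$, let $K(C):=C\cap[n]$, and let $Z(C)$ be the set of vertices outside $C$ that have a child of $G$ in $C$. The *width* is
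$$w(G,T):=\max_C\ \big(|K(C)|+|Z(C)|\big).$$

The width can be computed in linear time. The table lists four special cases.

| Setting | Knots | Width |
|---|---|---|
| No latent variables, any $T$ | single variables | maximum in-degree plus one |
| Latent roots, $T=[n]$ | c-components | largest c-component together with its parents |
| Latent roots, $T=\{n\}$ | c-components merged along mixed directed cycles | largest merged set together with its parents |
| Root inputs, one output, all else latent and upstream of it | the inputs, and one knot holding the rest | number of inputs plus one |

**Proposition 1 (Structure of knots).**

(a) A latent vertex lies in the same knot as each of its children. In particular $Z(C)\subseteq[n]$.

(b) The knots that meet $[n]$ can be listed as $C_1,\dots,C_r$, with $r\le n$, so that $K_i:=K(C_i)$ and $Z_i:=Z(C_i)$ satisfy $Z_i\subseteq T\cup K_1\cup\dots\cup K_{i-1}$.

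(c) For each model $M$ on $G$ there are probability kernels $Q_i$ such that, for all $I$ and $x$,
$$M_I(x)=\prod_{i=1}^r Q_i(x_{K_i}\mid x_{Z_i},I_{K_i}).$$

All proofs are in Appendix A. The next assumption is used only for lower bounds.

**Assumption 1.** Every vertex of $G$ is measured or has a measured descendant. Also $s\ge2^{\Delta+1}$, where $\Delta\ge1$ bounds the number of children of each vertex in $[n]\setminus T$.

The first condition costs nothing, since other vertices affect no answer and can be deleted. The second places no restriction on the degrees of latent or measured vertices.

**Theorem 1 (Width determines the cost).** Under Assumption 1, for $w=w(G,T)$ and $0<\varepsilon\le1/10$,
$$\frac{2^w}{225\,\varepsilon^2}\ \le\ N(G,T,s,\varepsilon)\ \le\ \frac{s^{O(w)}\,n^3\log(2n)}{\varepsilon^2}.$$
The upper bound holds without Assumption 1. For fixed $s$ and $\varepsilon$, a family of pairs $(G,T)$ satisfying Assumption 1 can be certified with $\mathrm{poly}(n)$ runs if and only if $w=O(\log n)$. The same criterion holds for learning.

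**One confounder, one sensor.** Take the chain $X_1\to\dots\to X_n$ with $n\ge3$, $s=4$ and $T=\{n\}$. Its width is $2$.

Now add one latent parent of $X_1$ and $X_n$. No c-component has more than two members. Yet the whole chain becomes one knot, so certification needs $\Omega(2^n)$ runs. Measuring *any* one further variable breaks the cycle and lowers the width to $3$.

Fixing the context also removes the difficulty, because the confounder becomes a constant and can be deleted. Certifying a population can therefore be exponentially harder than certifying any one of its members by replay.

## 4 The Certificate, and How to Find One

The upper bound follows from a deterministic inequality. The error on a short list of queries controls the error on all interventions.

**Theorem 2 (Certificate).** Let $H$ be any model, of any width. Let $w\ge1$ and $b:=s^w+1$.

(a) If $w(G,T)\le w$, there is a set $\mathcal S(H)$ of at most $n(s+2)^wb^2$ queries such that every model $M$ on $G$ satisfies
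$$d(M,H)\ \le\ n\,b^2\max_{q\in\mathcal S(H)}|A_M(q)-A_H(q)|.\tag{2}$$

(b) There is a set $\mathcal S(H)$ of at most $(n(s+4))^wb^2$ queries for which (2) holds for every model $M$, on any graph, of width at most $w$.

The set depends only on $H$, $T$ and $w$, and in (a) also on $G$.

The proof uses a linear identity. In the true system, the answer to a suitable query that leaves a knot free is a linear combination of answers to queries that clamp it. The coefficients are unknown, but they are the same for all such queries. The identity involves at most $b$ numbers, so it suffices to check it on a well-conditioned basis of the candidate's predictions. If the candidate obeys the identity for every knot, its knots can be exchanged for the true ones in turn, and the errors only add.

Knots may interleave in time, so they cannot be exchanged in causal order. We use the order of Proposition 1(b). The knots already exchanged read the rest of the system only through measured variables, so an experiment can imitate them. This is where reaction within a run is used.

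**Misspecification.** Part (b) does not ask that $M$ share the candidate's graph or belong to a list of hypotheses. A bypass of the kind that voids the certificates of Khanzadeh et al. (2026) is a latent vertex missing from the auditor's graph. As long as the true width is at most $w$, any disagreement it causes is visible on $\mathcal S(H)$, even if it affects an exponentially small fraction of interventions.

**From elimination to reweighting.** Let $V$ be the set of deterministic models without latent variables in which each $X_j$ depends on its mode and on at most $w-1$ earlier variables. These play the role of the causal perspectives in ISS. A model of width at most $w$ is a mixture of members of $V$. Conversely, a distribution $\nu$ on $V$ defines a model $H_\nu$, in which one latent root selects the perspective. Its width may be $n$, which Theorem 2 permits.

> **Algorithm 1 (Certified reweighting).** Set $\eta:=\varepsilon/(nb^2)$, and let $\nu$ be uniform on $V$. Repeat at most $J:=\lfloor2\eta^{-2}\ln|V|\rfloor+1$ times:
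>
> 1. From fresh runs, compute an estimate $\hat A(q)$ of $A_M(q)$ to accuracy $\eta/4$ for each $q\in\mathcal S(H_\nu)$.
> 2. If $|\hat A(q)-A_{H_\nu}(q)|\le3\eta/4$ for all these $q$, return $H_\nu$ as certified.
> 3. Otherwise choose a violating $q$. For $P\in V$, set $g(P):=A_P(q)$ if $\hat A(q)>A_{H_\nu}(q)$, and $g(P):=1-A_P(q)$ if not.
> 4. Multiply each $\nu(P)$ by $e^{2\eta g(P)}$ and normalize.

**Theorem 3 (Number of runs).** Suppose the true graph is known and has width at most $w$. Let $0<\varepsilon<1$ and $0<\delta\le1/3$. With failure probability at most $\delta$:

(a) steps 1 and 2, applied to any candidate, form an $\varepsilon$-certifier with $s^{O(w)}n^3\varepsilon^{-2}\log(n/\delta)$ runs;

(b) Algorithm 1 returns a model within distance $\varepsilon$ of the truth after $s^{O(w)}n^6\varepsilon^{-4}\log^2\!\big(n/(\varepsilon\delta)\big)$ runs.

If only the bound $w$ and the time order are known, both claims hold with $(ns)^{O(w)}$ in place of $s^{O(w)}$.

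Soft interventions are not needed for these upper bounds. If only hard interventions are available and of interest, apply the theorems to models that ignore their modes, and run every test in mode $0$.

## 5 Lower Bounds: Every Knot Can Hide a Lock

**Theorem 4 (Lower bound on every graph).** Let Assumption 1 hold, let $0<\varepsilon\le1/10$, and let $C$ be any knot.

(a) There is a model $H$ on $G$ for which every $\varepsilon$-certifier needs at least $2^{|K(C)|+|Z(C)|}/(225\varepsilon^2)$ runs. Every $\varepsilon$-learner needs as many.

(b) Suppose that measured variables have no children. Then the bound $2^{|Z(C)|}/(225\varepsilon^2)$ holds for models that ignore their modes, and hence for hard interventions alone. If also every manipulable non-root has a manipulable root parent with no other child, some knot has $|Z(C)|\ge\lfloor w(G,T)/2\rfloor$.

In the construction, neighbors within the knot share random keys, and each vertex reports the parity of its keys. The sum of all reports is biased only when a secret setting of $|K(C)|+|Z(C)|$ bits is applied. An auditor would like to clamp part of the knot and search the rest. Strong connectivity prevents this, because an uncancelled key masks the sum over every nonempty proper subset of the reports.

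Two further features of the upper bounds are also necessary.

**Proposition 2 (The price of an unknown graph).** Let $3\le w\le k$, $n=2k$, $s=2$, $T=\{n\}$ and $\varepsilon<1/2$. For some $H$ of width $3$, an $\varepsilon$-certifier that is valid against all models of width at most $w$ needs at least $\frac13\binom kw$ runs.

**Proposition 3 (Experiments must react).** For each $k\ge2$ there are $G$, $T$ and a model $H$ on $G$, with $n\le2k^2$, $s=4$ and $w(G,T)\le7$, that have the following property. For $\varepsilon<1$, an $\varepsilon$-certifier using only static experiments needs at least $2^k/3$ runs, even if it adapts between runs.

## 6 Discussion and Conclusion

Under partial measurement, the size of c-components does not determine the cost of certification. A confounder is costly when it closes a cycle through unmeasured mechanisms, because the mechanisms on that cycle can no longer be tested separately. Knots collect these dependencies, and under Assumption 1 with fixed $s$ their width gives the exponent of the cost up to a constant factor. The criterion also guides design: measurements should be placed where they break large knots.

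**Limitations.** We count runs only. Efficient computation is not to be expected in general, since learning is already NP-hard for deterministic circuits (Angluin et al., 2006). Our tests may clamp many variables, so they need not respect a cost radius as ISS does. We assume acyclicity, finite alphabets, a known time order, and that measured variables can be clamped.

The general lower bound needs soft interventions and the alphabet size in Assumption 1, so it does not settle the Boolean case. With hard interventions alone, Theorem 4(b) matches the upper bound on the graphs it describes, but width can overstate the cost elsewhere. For example, the confounded chain of Section 3 has only $O(n)$ hard interventions that its output can distinguish. We have not optimized the powers of $n$, or the power of $\varepsilon$ for learning.

## References

- J. Acharya, A. Bhattacharyya, C. Daskalakis, and S. Kandasamy. Learning and testing causal models with interventions. *NeurIPS*, 2018.
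- T. V. Anand, A. H. Ribeiro, J. Tian, and E. Bareinboim. Causal effect identification in cluster DAGs. *AAAI*, 2023.
- D. Angluin, J. Aspnes, J. Chen, and Y. Wu. Learning a circuit by injecting values. *STOC*, 2006.
- D. Angluin, J. Aspnes, J. Chen, and L. Reyzin. Learning large-alphabet and analog circuits with value injection queries. *Machine Learning*, 72:113–138, 2008.
- D. Angluin, J. Aspnes, J. Chen, D. Eisenstat, and L. Reyzin. Learning acyclic probabilistic circuits using test paths. *JMLR*, 10:1881–1911, 2009.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 74(1), 2008.
- A. Bhattacharyya, S. Gayen, S. Kandasamy, A. Maran, and N. V. Vinodchandran. Learning and sampling of atomic interventions from observations. *ICML*, 2020.
- D. Chaum. The dining cryptographers problem: Unconditional sender and recipient untraceability. *Journal of Cryptology*, 1(1), 1988.
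- S. A. Cook. An observation on time-storage trade off. *JCSS*, 9(3), 1974.
- M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- C. Kang and J. Tian. Local Markov property for models satisfying composition axiom. *UAI*, 2005.
- S. Khanzadeh, D. Platnick, M. Alirezaie, and H. Rahnama. Certifying interventional agreement among observationally equivalent causal models. arXiv:2609.32247, 2026.
- A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- S. Lee and E. Bareinboim. Causal effect identifiability under partial-observability. *ICML*, 2020.
- J. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7, 1986.
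- J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

## A Proofs

We write $I[K\leftarrow a]$ or $\pi[K\leftarrow a]$ for the result of replacing the options on $K$ by clamps to $a$.

### A.1 Proof of Proposition 1

(a) A latent vertex is unmeasured, so each edge leaving it gives arcs in both directions.

(b) List the strongly connected components of $D(G,T)$ in topological order, omitting those that do not meet $[n]$. By (a), each $p\in Z_i$ is manipulable. If $p\notin T$, there is an arc from $p$ into $C_i$, so $p$ lies in an earlier knot.

(c) By (a), an omitted knot has no child outside itself and can be ignored. Fix values $z$ on $Z_i$, options $o$ on $K_i$, and exogenous values $u_{C_i}$. Solve the equations of $C_i$ in the topological order of $G$, and let $F_i(z,o,u_{C_i})\in\Sigma^{K_i}$ be the result on $K_i$.

We claim that $I$ produces $x$ in context $u$ if and only if
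$$F_i(x_{Z_i},I_{K_i},u_{C_i})=x_{K_i}\quad\text{for all }i.\tag{3}$$
A global solution restricts to each local one, which gives one direction. Conversely, suppose (3) holds. Each latent variable is read only inside its own knot, so the local solutions combine into a solution of all the equations. By acyclicity that solution is unique.

The vectors $U_{C_i}$ are independent. Setting $Q_i(a\mid z,o):=\Pr[F_i(z,o,U_{C_i})=a]$ gives the product formula. ∎

### A.2 Proof of Theorem 2

**The tests.** A *site* is a triple $(K,Z,o)$, where $K,Z\subseteq[n]$ are disjoint, $|K|+|Z|\le w$, and $o$ assigns options to $K$.

For part (a), use the sites $(K_i,Z_i,o)$ of $G$. There are at most $n(s+2)^w$ of them. For part (b), use all sites. A site can be written in $w$ slots, each empty or holding a variable with one of $s+3$ labels. So there are at most $(n(s+3)+1)^w\le(n(s+4))^w$ sites. In both parts the list includes the sites of the true graph.

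A *probe* of $(K,Z,o)$ is a query $q=(\pi,E)$ in which $\pi$ always uses $o$ on $K$ and always clamps every variable in $Z\setminus T$. The clamped values may depend on earlier measurements. Under $\pi$, and under each $\pi[K\leftarrow a]$, the vector $X_Z$ is then the same known function $z_\pi(X_T)$. For $a\in\Sigma^K$ and $z\in\Sigma^Z$, define the derived query
$$q^{a,z}:=\big(\pi[K\leftarrow a],\ \{t\in E:z_\pi(t)=z\}\big).$$
For any model $M'$, put
$$\Phi_{M'}(q):=\big(A_{M'}(q),\ (A_{M'}(q^{a,z}))_{a,z}\big).$$
This vector has at most $b$ coordinates.

For each site, consider the finite set of vectors $\Phi_H(q)$ over its probes. Choose probes $q_1,\dots,q_t$, with $t\le b$, whose vectors form a basis of the span with maximum volume. By Cramer's rule, every probe satisfies
$$\Phi_H(q)=\sum_{l=1}^t c_l\,\Phi_H(q_l)\quad\text{for some }|c_l|\le1.\tag{4}$$
Let $\mathcal S(H)$ contain the chosen probes of all listed sites, together with their derived queries. Each site contributes at most $b^2$ queries, which gives the stated sizes.

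Now fix the true model $M$, with knots and kernels as in Proposition 1. Let $\eta$ be the maximum in (2).

**The local identity.** Fix a site $(K_i,Z_i,o)$ and define the linear functional
$$\ell(y):=y_0-\sum_{a,z}Q_i(a\mid z,o)\,y_{a,z}.$$
The absolute values of its coefficients sum to $1+s^{|Z_i|}\le b$. Under $\pi[K_i\leftarrow a]$ we have $X_{K_i}=a$ and $X_{Z_i}=z_\pi(X_T)$. Hence, for every model $M'$ and probe $q=(\pi,E)$,
$$\ell(\Phi_{M'}(q))=\sum_{x:\,x_T\in E}\Big(M'_\pi(x)-Q_i(x_{K_i}\mid x_{Z_i},o)\,M'_{\pi[K_i\leftarrow x_{K_i}]}(x)\Big).\tag{5}$$

For $M'=M$, every summand vanishes. Indeed, by (1) and Proposition 1(c), clamping $K_i$ to $x_{K_i}$ replaces the $i$th factor of $M_\pi(x)$ by $1$ and leaves the other factors unchanged. So $\ell(\Phi_M(q_l))=0$ for each chosen probe. By (4), every probe $q$ of this site satisfies
$$|\ell(\Phi_H(q))|\le\sum_{l=1}^t\big|\ell\big(\Phi_H(q_l)-\Phi_M(q_l)\big)\big|\le b^2\eta.\tag{6}$$

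**Exchanging the knots.** Fix an intervention $I$ and an event $E$. For $0\le i\le r$, let $B_i:=K_1\cup\dots\cup K_i$ and
$$W_i(x):=H_{I[B_i\leftarrow x_{B_i}]}(x)\prod_{l\le i}Q_l(x_{K_l}\mid x_{Z_l},I_{K_l}).$$
Then $W_0=H_I$. Since $B_r=[n]$, the first factor of $W_r$ equals $1$, so $W_r=M_I$.

Fix $i\ge1$, and write $B:=B_{i-1}$ and $C^-:=C_1\cup\dots\cup C_{i-1}$. By Proposition 1(b), every parent of $C^-$ outside $C^-$ is measured. Let $\omega$ be a value of the exogenous variables of $C^-$ in $M$. Solve the equations of $M$ on $C^-$, with options $I$ and exogenous values $\omega$, holding the outside parents at their values in $x_T$. Call the result on $B$ $g^\omega(x_T)$.

The coordinate $g_j^\omega$ depends only on outside parents that are ancestors of $j$, and these precede $j$ in time. We can therefore define an experiment $\pi^\omega$ that clamps each $j\in B$ to $g^\omega_j(X_T)$ and uses $I_j$ for $j\notin B$. Since $Z_i\setminus T\subseteq B$, the query $(\pi^\omega,E)$ is a probe of $(K_i,Z_i,I_{K_i})$. By (1),
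$$H_{\pi^\omega}(x)=\mathbf 1[x_B=g^\omega(x_T)]\ H_{I[B\leftarrow x_B]}(x),$$
$$H_{\pi^\omega[K_i\leftarrow x_{K_i}]}(x)=\mathbf 1[x_B=g^\omega(x_T)]\ H_{I[B_i\leftarrow x_{B_i}]}(x).$$

Apply the argument for (3) to the equations of $C^-$. It shows that $x_B=g^\omega(x_T)$ if and only if the first $i-1$ conditions of (3) hold. For random $\omega$, this event has probability $\prod_{l<i}Q_l(x_{K_l}\mid x_{Z_l},I_{K_l})$. Averaging (5) over $\omega$, with $M'=H$, now gives
$$\sum_{x:\,x_T\in E}\big(W_{i-1}(x)-W_i(x)\big)=\mathbb E_\omega\,\ell\big(\Phi_H(\pi^\omega,E)\big).$$
By (6), the right side has absolute value at most $b^2\eta$. Summing over $i$ yields $|H_I^T(E)-M_I^T(E)|\le nb^2\eta$. Maximizing over $I$ and $E$ proves (2). ∎

### A.3 Proof of Theorem 3

Let $m$ be the applicable bound on $|\mathcal S(H)|$ from Theorem 2, and let $\eta=\varepsilon/(nb^2)$.

(a) Run each query $\lceil8\eta^{-2}\ln(2m/\delta)\rceil$ times. By Hoeffding's inequality, all estimates are accurate to $\eta/4$ with probability at least $1-\delta$. Assume that they are.

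If $d(M,H)=0$, then by (1) the two models agree on every query, and the test accepts. If the test accepts, every true discrepancy on $\mathcal S(H)$ is at most $\eta$, so $d(M,H)\le\varepsilon$ by (2). Multiplying the runs per query by $m$ gives the stated bound.

(b) Fix a context of $M$, and substitute the latent equations into the others. Each $X_j$ becomes a function of its mode and of the manipulable variables that reach $j$ by a directed path whose interior is latent. These variables precede $j$. By Proposition 1(a), they lie in $(K(C)\cup Z(C))\setminus\{j\}$, where $C$ is the knot of $j$. So each context gives a member of $V$, and there is a distribution $\mu$ on $V$ with $A_M(q)=\mathbb E_{P\sim\mu}A_P(q)$ for all $q$. Counting parent sets and tables gives
$$\ln|V|\le n\big(w\ln n+2s^{w-1}\ln s\big).$$

In each round, use $\lceil8\eta^{-2}\ln(2mJ/\delta)\rceil$ fresh runs per query. With probability at least $1-\delta$, all estimates in all rounds are accurate to $\eta/4$. Assume this event. As in (a), any returned model is within distance $\varepsilon$ of $M$.

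At an update from $\nu$ to $\nu'$, we have $\mathbb E_\mu g-\mathbb E_\nu g\ge\eta/2$ and $0\le g\le1$. By Hoeffding's lemma,
$$\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu\|\nu')=2\eta\,\mathbb E_\mu g-\ln\mathbb E_\nu e^{2\eta g}\ \ge\ 2\eta\cdot\frac\eta2-\frac{(2\eta)^2}8=\frac{\eta^2}2.$$
The divergence starts at no more than $\ln|V|$ and is never negative. So there are at most $J-1$ updates, and the algorithm returns a model.

The total number of runs is at most $Jm\lceil8\eta^{-2}\ln(2mJ/\delta)\rceil$. Substituting the two bounds on $m$ gives the claims for known and unknown graphs. ∎

### A.4 Proof of Theorem 4

Write $K=K(C)$, $Z=Z(C)$ and $\theta:=5\varepsilon\le1/2$. For part (a) we construct $H$ and one model $M^\sigma$ for each $\sigma\in\{0,1\}^{K\cup Z}$.

**The models.** For each unmeasured vertex $v$, choose a child $\mathrm{next}(v)$. One exists by Assumption 1. By acyclicity, following these choices from any vertex ends at a measured vertex. Call an edge $u\to v$ of $G$ *keyed* if $u,v\in C$ and $u\notin T$.

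The value of each vertex is a tuple of bits:

- Every vertex $v$ holds a *tally* $y_v$.
- The tail $u$ of each keyed edge $u\to v$ holds a *key* $k_{uv}$. If $u$ is unclamped, this is an independent uniform bit.
- Each $p\in Z$ holds a *control* $c_p$. If $p$ is unclamped, this equals its mode.

A manipulable vertex holds at most $\Delta+1$ bits, so its tuples can be encoded in $\Sigma$. Unused symbols are read as the zero tuple. Measured vertices hold no keys.

An unclamped vertex $v\in C$ computes the *report*
$$\rho_v:=e_v\oplus\bigoplus_{\text{keyed edges }uu'\text{ incident with }v}k_{uu'}.$$
The bits $e_v$ are independent noise, specified next. Set $\rho_v:=0$ for $v\notin C$. Every unclamped vertex sets
$$y_v:=\rho_v\oplus\bigoplus_{u:\ \mathrm{next}(u)=v}y_u.$$

If $v$ is *spoiled*, then $e_v$ is uniform. If $v$ is not spoiled, then $e_v=0$, except at one fixed vertex $v_0\in C$, where $\Pr[e_{v_0}=0]=(1+\theta)/2$. In $H$, every vertex of $C$ is always spoiled. In $M^\sigma$, a vertex $v\in C$ is spoiled exactly when

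- $v\in K$ and its mode differs from $\sigma_v$, or
- $v$ has a parent $p\in Z$ with $c_p\ne\sigma_p$.

Each equation uses only the vertex's parents, mode and noise, so these are models on $G$.

**The law of the reports.** Fix an intervention $I$. It determines all controls, and therefore which vertices are spoiled. Say that $I$ *matches* $\sigma$ if it clamps no vertex of $K$ and spoils no vertex in $M^\sigma$. Each $I$ matches at most one $\sigma$, because every $p\in Z$ has a child in $C$.

Let $F$ be the set of unclamped vertices of $C$. The measured vector $X_T$ is a function of $I$ and $(\rho_v)_{v\in F}$, and this function is the same in all our models. We compute the Fourier coefficients of the reports. For a nonempty set $\Lambda\subseteq F$,
$$\bigoplus_{v\in\Lambda}\rho_v=\bigoplus_{v\in\Lambda}e_v\ \oplus\bigoplus_{\text{keyed }uu'\text{ with exactly one end in }\Lambda}k_{uu'}.\tag{7}$$
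The terms on the right are independent bits or constants.

Suppose $\Lambda\ne C$. Since $C$ is strongly connected, $D(G,T)$ has an arc from $\Lambda$ to $C\setminus\Lambda$. There are two cases.

- The arc is an edge of $G$ with unmeasured tail. This edge is keyed, and its tail lies in $\Lambda$, so the tail is unclamped.
- The arc reverses an edge of $G$ with latent tail. This edge is keyed, and a latent tail is never clamped.

In both cases (7) contains a uniform key, so the sum is uniform.

Suppose instead that $\Lambda=C$, which requires $F=C$. Then all keys cancel. The sum is uniform if some vertex is spoiled. Otherwise it equals $0$ with probability $(1+\theta)/2$.

By Fourier inversion, the reports are uniform in $H$. They are also uniform in $M^\sigma$, unless $I$ matches $\sigma$. In that case their density relative to the uniform law is $1+\theta(-1)^{\sum_v\rho_v}$. Hence, for all $t\in\Sigma^T$,
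$$\big|(M^\sigma)^T_I(t)-H_I^T(t)\big|\le\theta\,H_I^T(t)\ \mathbf 1[I\text{ matches }\sigma].\tag{8}$$

**The models are far apart.** Use modes $\sigma$ on $K\cup Z$ and mode $0$ elsewhere. This intervention matches $\sigma$ and clamps nothing. The parity of the measured tallies equals the parity of all reports. It is even with probability $(1+\theta)/2$ in $M^\sigma$ and $1/2$ in $H$. So $d(M^\sigma,H)\ge\theta/2>2\varepsilon$.

**Each run carries little information.** Let $\pi$ be any experiment. By (1), inequality (8) holds for $\pi$ at the point $t$, with $I=\pi(t)$. Relative entropy is at most the $\chi^2$ divergence, so
$$\mathrm{KL}\big(H_\pi^T\,\|\,(M^\sigma)_\pi^T\big)\le\frac{\theta^2}{1-\theta}\sum_{t:\ \pi(t)\text{ matches }\sigma}H_\pi^T(t).$$
Each $\pi(t)$ matches at most one $\sigma$. These divergences therefore sum over $\sigma$ to at most $2\theta^2$.

Consider a certifier that makes at most $N$ runs. By the chain rule, the divergences from the law of its whole record under $H$ to the laws under the $M^\sigma$ sum to at most $2\theta^2N$. It accepts $H$ with probability at least $2/3$ and each $M^\sigma$ with probability at most $1/3$. By Pinsker's inequality, each divergence is at least $2/9$. Hence
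$$N\ge\frac{2^{|K|+|Z|}}{9\theta^2}=\frac{2^{|K|+|Z|}}{225\varepsilon^2}.$$

A learner also distinguishes $H$ from every $M^\sigma$: accept exactly when $d(\hat H,H)\le\varepsilon$. This is correct by the triangle inequality, since $d(M^\sigma,H)>2\varepsilon$. So the same bound holds for learners, and (a) is proved.

**Part (b).** Let $\sigma$ range over $\{0,1\}^Z$. Ignore all modes, let unclamped controls equal $0$, and keep only the second spoiling rule. The proofs of (8) and of the information bound are unchanged.

For the distance bound, clamp each $p\in Z$ to control $\sigma_p$ and tally $0$. No directed path from $C$ meets $Z$. Indeed, measured vertices have no children, so every edge of $G$ is an arc of $D(G,T)$. A path from $C$ to $p\in Z$, followed by an edge from $p$ into $C$, would then put $p$ in $C$. Thus every report still reaches a measured tally, and $d(M^\sigma,H)\ge\theta/2$ as before.

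For the last claim, take a knot that attains the width. A manipulable root has no incoming arc, so it is a knot by itself. If the chosen knot is such a root, the width is $1$ and there is nothing to prove. Otherwise each member of $K$ has its own root parent in $Z$. Then $|Z|\ge|K|$, so $|Z|\ge w(G,T)/2$. ∎

### A.5 Proof of Theorem 1

The upper bound is Theorem 3(a) with $\delta=1/3$. The lower bound is Theorem 4(a) for a knot that attains the width. For fixed $s$ and $\varepsilon$, both bounds are polynomial in $n$ exactly when $w=O(\log n)$. For learning, use Theorems 3(b) and 4(a). ∎

### A.6 Proof of Proposition 2

In $H$, the roots $R_1,\dots,R_k$ are independent uniform bits. Let $S_1=R_1$ and $S_i=S_{i-1}\oplus R_i$ for $i\ge2$. Only $S_k$ is measured, and modes are ignored.

For each $A\subseteq[k]$ of size $w$, define $M^A$ by adding one latent parent that makes $(R_i)_{i\in A}$ uniform among the strings of even parity. This model has width $w$. Clamping the roots outside $A$ to $0$ shows that $d(M^A,H)\ge1/2$.

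Under any intervention $I$, the output is a constant plus the parity of the roots in a set $A(I)$. This set consists of the unclamped roots whose index exceeds that of every clamped $S_i$. The output has the same law in $H$ and $M^A$ unless $A(I)=A$.

Run a certifier for $N$ runs on $H$. For some $A$, it ever uses an intervention with $A(I)=A$ with probability at most $N/\binom kw$. Until it does, its records under $H$ and $M^A$ can be coupled to coincide. Its two acceptance probabilities differ by at least $1/3$, so $N\ge\frac13\binom kw$. ∎

### A.7 Proof of Proposition 3

**The models.** Take a pyramid of *gates* $(t,i)$, where $1\le i\le t\le k$. For $t<k$, gate $(t,i)$ receives *wires* from $(t+1,i)$ and $(t+1,i+1)$. Each wire $e$ has a latent uniform bit $\xi_e$ and a manipulable variable $R_e:=\xi_e$. Gates are also manipulable. The measured variables are all the $R_e$ and the apex $(1,1)$. In the time order, the $R_e$ come first and the gates follow from the bottom row up. Thus $n=k(k+1)/2+k(k-1)\le2k^2$. We use $\Sigma=\{0,1\}^2$, and one-bit variables use the first coordinate.

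Each gate $g$ computes a bit $\beta_g$. The value of the apex is its bit. The value of any other gate holds $\beta_g\oplus R_e$ for each of its at most two outgoing wires $e$. A gate above the bottom row decodes each incoming wire $e$ by adding $\xi_e$ to the bit held for that wire. It sets $\beta_g$ to the AND of the two decoded bits.

In $H$, bottom gates have $\beta=0$. In $M^\sigma$, for $\sigma\in\{0,1\}^k$, gate $(k,i)$ has $\beta=1$ exactly when its mode is $\sigma_i$. All other modes are ignored. Using modes $\sigma$ and no clamps shows that $d(M^\sigma,H)=1$.

The edges leaving the $R_e$ are absent from $D(G,T)$. Each knot therefore consists of one gate together with the $\xi_e$ and $R_e$ of its incoming wires. It has at most three manipulable members and four outside parents, so the width is at most $7$.

**One static run.** Fix an intervention $I$. Call a wire $e$ *broken* if its tail gate or $R_e$ is clamped. An unbroken wire is decoded to the bit of its tail.

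If $R_e$ is clamped and the tail $g$ of $e$ is not, put $\gamma_e:=\xi_e\oplus\beta_g$. Otherwise put $\gamma_e:=\xi_e$. The bit $\beta_g$ depends only on $I$ and on lower wires, so $\xi\mapsto\gamma$ is a triangular bijection. Hence the $\gamma_e$ are independent and uniform in each model. An unclamped $R_e$ shows $\gamma_e$, and a broken wire is decoded to $\gamma_e$ plus a constant determined by $I$. Couple $H$ and $M^\sigma$ by using the same $\gamma$. Their measurements can then differ only at the apex.

Assume the apex is unclamped. Let $\Gamma$ consist of the apex and all gates that reach it along unbroken wires. The apex equals the AND of the decoded bits on the broken wires entering $\Gamma$ and of the bits of the bottom gates in $\Gamma$. If $\Gamma$ contains no bottom gate, the coupled runs agree.

Otherwise $\Gamma$ has $n_t\ge1$ gates in each row $t$, with $n_1=1$. For $t<k$, these gates have at least $n_t+1$ distinct predecessors. Each predecessor outside $\Gamma$ is the tail of a broken wire entering $\Gamma$. The number of such wires is therefore at least
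$$\sum_{t<k}(n_t+1-n_{t+1})=k-n_k.$$
The runs differ only if all these wires are decoded to $1$ and all $n_k$ bottom gates have the correct mode. For uniform $\sigma$, this has probability at most $2^{-(k-n_k)}2^{-n_k}=2^{-k}$. So for every $I$,
$$\mathbb E_\sigma\,\mathrm{TV}\big(H_I^T,(M^\sigma)_I^T\big)\le2^{-k}.$$

**Many runs.** Couple the certifier's records under $H$ and $M^\sigma$ until they first differ. The interventions it chooses under $H$ are independent of $\sigma$. So within $N$ runs, the probability of any difference, averaged over $\sigma$, is at most $N2^{-k}$. Correctness requires this probability to be at least $1/3$ for every $\sigma$. Hence $N\ge2^k/3$. ∎
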